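# Optimal Scaling and Optimal Smoothing of Moreau–Yosida Metropolis-adjusted Langevin Algorithms for General Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moreau–Yosida Metropolis-adjusted Langevin algorithm (MY-MALA) on products of $d$ copies of a log-concave density on $\mathbb R^m$. The potential is only assumed to be convex and of polynomial growth. We prove a Langevin diffusion limit for all such targets and all vanishing sequences of smoothing parameters $\lambda$. We then optimize jointly over $\lambda$ and the step size $\sigma^2$. The best efficiency always lies between the orders $d^{-2/3}$ and $d^{-1/3}$, and it is of order $d^{-2/3}$ exactly when the potential has kinks of codimension one. In that case the optimal $\lambda$ is proportional to $\sigma$, and the resulting algorithm is strictly faster than both proximal and subgradient MALA. For the Laplace distribution the gain in speed is at least $39\%$.

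## 1 Introduction

The Metropolis-adjusted Langevin algorithm (MALA) samples a density $e^{-G}$ by discretizing the Langevin diffusion and correcting each step with an accept/reject decision. On smooth product targets in dimension $d$ it needs of order $d^{1/3}$ iterations to explore the target [14], against order $d$ for random walk Metropolis (RWM) [13].

Many posteriors in imaging and sparse regression have a convex potential $G$ that is not differentiable. Pereyra [10] proposed to use the gradient of the Moreau–Yosida envelope $G^\lambda$ in the proposal (see also [5]):
$$Y=X-\tfrac{\sigma^2}{2}\nabla G^\lambda(X)+\sigma Z .$$
With a Metropolis correction this is MY-MALA. The choice $\lambda=\sigma^2/2$ is proximal MALA (P-MALA), and $\lambda=0$ is subgradient MALA (sG-MALA).

Crucinio, Durmus, Jiménez and Roberts [2] analysed this family on products of one-dimensional densities, with $\lambda\propto\sigma^{2v}$. For $C^8$ potentials they treat $v=1/2$, and also $v\ge1$ if the derivative is Lipschitz. Their non-smooth result concerns the Laplace distribution with $v\geq1$. There $\sigma^2$ must be of order $d^{-2/3}$, the optimal acceptance rate is $0.360$, and the limit is the same as for sG-MALA. In none of these regimes does smoothing increase the speed. Other non-smooth targets are examined in [2] by simulation only.

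This paper treats general convex potentials and all rates of decay of $\lambda$. For non-smooth targets the best algorithm turns out to lie outside the range studied in [2]. The main contributions are:

1) A diffusion limit with no smoothness assumption, for products of blocks of any fixed dimension, and an acceptance formula that is uniform over all $(\sigma,\lambda)$ (Theorem 1).

2) For regular targets, an extension of [2, Theorem 1] to every $v>0$. Three weak derivatives replace eight classical ones, and the Lipschitz condition is removed (Theorem 2). Three weak derivatives are also necessary for efficiency of order $d^{-1/3}$ (Theorem 4).

3) An extension of [2, Theorems 2 and 3] from the Laplace distribution to every convex potential of polynomial growth with kinks of codimension one, and to every $v>0$, with an explicit constant (Theorem 3).

4) The solution of the joint tuning problem. For every such target with kinks, the optimal $\lambda$ is of order $\sigma$ and strictly improves on P-MALA and sG-MALA (Theorem 4).

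Section 2 defines the algorithms and reviews earlier work. Section 3 states the results, Section 4 draws the consequences for tuning, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Background

### 2.1 MY-MALA algorithms

Fix $m\ge1$. The following assumption holds throughout.

**A0.** The function $g:\mathbb R^m\to\mathbb R$ is convex, $|g|$ is bounded by a polynomial, and $\pi=e^{-g}$ is a probability density.

Let $u(x)$ be the element of least norm of the subdifferential $\partial g(x)$, so that $u=\nabla g$ almost everywhere. For $0<\lambda<\infty$ put
$$g^\lambda(x)=\min_{x'}\big\{g(x')+|x-x'|^2/(2\lambda)\big\},\qquad b_\lambda=\nabla g^\lambda=(\mathrm{id}-\operatorname{prox}_g^\lambda)/\lambda .$$
We include the endpoints $g^0=g$, $b_0=u$ (sG-MALA) and $g^\infty=\min g$, $b_\infty=0$ (RWM).

The target is $\pi_d=\pi^{\otimes d}$ on $(\mathbb R^m)^d$. The envelope of its potential is a sum over blocks. From $\mathbf x=(x_1,\dots,x_d)$, MY-MALA therefore proposes independent blocks $y_i$ with densities $q(x_i,\cdot)$, where $q(x,\cdot)$ is the density of $\mathrm N(x-\sigma^2b_\lambda(x)/2,\sigma^2I_m)$. The move is accepted with probability
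$$\mathcal A(\mathbf x,\mathbf y)=1\wedge\exp\sum_{i=1}^d\rho(x_i,y_i),\qquad \rho(x,y)=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)} .$$
Write $(X^d_k)_{k\ge0}$ for the chain and $X^d_{k,1}$ for its first block.

### 2.2 Optimal scaling and related works

The diffusion limits for RWM and MALA, with optimal acceptance rates $0.234$ and $0.574$, are due to [13, 14]. Pillai [11] showed that P-MALA scales like MALA on a class of differentiable targets. For RWM, kinks do not alter the scaling [4], whereas discontinuities of the density do [9]. The closest work to the present one is [2], described above.

Vogrinc and Kendall [18] derived a Gaussian limit for general log-acceptance ratios from the symmetry of the Metropolis–Hastings formula. Theorem 1(a) below is a uniform version of this result for MY-MALA. Their approach gives the acceptance rate and jump distance of MALA for potentials with a Hölder continuous third derivative [19]. Dobson, Sanz-Serna and Zygalakis [3] treat products of multivariate blocks and many proposals. They assume a dominated pointwise expansion of the log-ratio, which does not capture the contribution of a kink.

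Diffusion limits are left open in [18, 19]. The usual proof needs the acceptance probability, conditionally on the current state, to be asymptotically constant. This cannot be expected when $g$ has kinks (Remark 1), and we prove instead that it averages out in time. Time averaging was used in [9] for RWM on discontinuous densities. The argument given here is different and rests on random exchanges of current and proposed blocks.

The constant in Theorem 3 depends only on the jumps of $\nabla g$. Poliakovsky [12] proved the analogous fact for squared increments of bounded functions of bounded variation.

## 3 Optimal scaling of MY-MALA

As in [2, 14], the chain starts at stationarity.

**A1.** For every $d$, $X_0^d$ has law $\pi_d$.

Let $a_d(\sigma,\lambda)$ be the mean acceptance probability. With $X\sim\pi$ and $Y\sim q(X,\cdot)$, define
$$V(\sigma,\lambda)=\mathbb E[\rho(X,Y)^2],\qquad J_d(\sigma,\lambda)=m^{-1}\,\mathbb E|X^d_{1,1}-X^d_{0,1}|^2 .$$
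The quantity $V$ involves one block only, and $J_d$ is the expected squared jump distance per coordinate. Below, $N$ is a standard normal variable, $\Phi$ is its distribution function, and $\gamma=\mathbb E|N|=0.7978\ldots$

### 3.1 General convex targets

**Theorem 1.** *Assume A0 and A1.*

*(a) As $d\to\infty$,*
$$\sup_{\sigma>0,\ \lambda\in[0,\infty]}\Big|a_d(\sigma,\lambda)-2\Phi\Big(-\tfrac12\sqrt{dV(\sigma,\lambda)}\Big)\Big|\longrightarrow0 .$$

*(b) Suppose that $\lambda_d\to0$ and $a_d(\sigma_d,\lambda_d)\to a>0$. Then $\sigma_d\to0$ and $J_d(\sigma_d,\lambda_d)/\sigma_d^2\to a$. The piecewise linear process with $L^d_{k\sigma_d^2}=X^d_{k,1}$ converges weakly in $C(\mathbb R_+,\mathbb R^m)$ to the solution of*
$$\mathrm dL_t=\sqrt a\,\mathrm dB_t-\tfrac a2\,u(L_t)\,\mathrm dt,\qquad L_0\sim\pi. \tag{1}$$

*Proof.* See Appendix A. ∎

Thus $J_d$ is asymptotically the amount of Langevin time covered by one iteration, and we use it to measure efficiency.

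**Remark 1.** For the Laplace target with $\lambda=0$ and $t>0$, one has $\sigma^{-1}\mathbb E[\rho\mid X=\sigma t]\to2t\Phi(-t)-\Phi'(t)$. So $\mathbb E[\rho\mid X]$ has variance of the same order as $V$, and the current state accounts for a fixed share of the fluctuations of the log-acceptance ratio. The argument in [2, Appendix C.4] treats the other coordinates as independent of the past of the first one. That past records the earlier rejections, so we do not rely on this step. Proposition 3 takes its place.

To compare with [2], consider the sequences
$$\sigma_d=\ell d^{-\alpha},\qquad\lambda_d=r\sigma_d^{2v}/2,\qquad \ell,r,v>0. \tag{2}$$
We say that *the scaling limit holds with exponent $\alpha$ and constant $\Gamma>0$* if $dV(\sigma_d,\lambda_d)\to\Gamma\ell^{1/\alpha}$ for every $\ell$. By Theorem 1, the first block accelerated by $d^{2\alpha}$ then converges to the Langevin diffusion with speed
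$$h(\ell)=\ell^2a(\ell),\qquad a(\ell)=2\Phi\big(-\tfrac12\sqrt{\Gamma\ell^{1/\alpha}}\big).$$
The function $t\mapsto2(2t)^{4\alpha}\Phi(-t)$ is strictly log-concave on $(0,\infty)$. Let $t_\alpha$ be its maximizer and $h_\alpha$ its maximum. Then $\max_\ell h(\ell)=h_\alpha\Gamma^{-2\alpha}$, attained exactly at the acceptance rate $a^*_\alpha=2\Phi(-t_\alpha)$. To three decimals, $a^*_{1/6}=0.574$, $a^*_{1/4}=0.452$ and $a^*_{1/3}=0.360$.

### 3.2 Regular targets

**A2.** The function $g$ is $C^1$ and has weak third derivatives, and $\int_{|x|\le R}|D^3g|^2\,\mathrm dx$ is bounded by a polynomial in $R$.

Here $|D^3g|^2=\sum_{i,j,k}(\partial_{ijk}g)^2$. For $s,\lambda\geq0$ set
$$K(s,\lambda)=\frac{s^2}{24}\,\mathbb E_\pi|D^3g|^2+\mathbb E_\pi\Big|\frac s4\nabla\Delta g-\Big(\lambda+\frac s4\Big)D^2g\,\nabla g\Big|^2 .$$

**Theorem 2.** *Assume A0, A1 and A2. Then $K>0$ away from the origin, and*
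$$V(\sigma,\lambda)\sim\sigma^2K(\sigma^2,\lambda)\qquad\text{as }(\sigma,\lambda)\to(0,0).$$
*In particular, for the sequences (2) the scaling limit holds with*

*(a) $\alpha=1/(2+4v)$ and $\Gamma=K(0,r/2)$, if $0<v<1$;*

*(b) $\alpha=1/6$ and $\Gamma=K(1,r/2)$, if $v=1$;*

*(c) $\alpha=1/6$ and $\Gamma=K(1,0)$, if $v>1$.*

*Proof.* See Appendix B. ∎

For $m=1$, integration by parts gives $2\mathbb E_\pi[g'''g''g']=\mathbb E_\pi[(g''g')^2-(g'')^3]$. Hence $K(0,r/2)=\frac{r^2}4\mathbb E_\pi[(g''g')^2]$ and
$$K(1,r/2)=\tfrac5{48}\mathbb E_\pi[(g''')^2]+\big(\tfrac1{16}+\tfrac r8\big)\mathbb E_\pi[(g'')^3]+\big(\tfrac r8+\tfrac{r^2}4\big)\mathbb E_\pi[(g''g')^2]. \tag{3}$$
These are the constants of [2, Theorem 1]. Theorem 2 also covers the potential $x^4$ with $v\ge1$, which the Lipschitz assumption of [2] excludes.

### 3.3 Non-differentiable targets

We return to A0 alone. The set of *kinks of codimension one* is
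$$\Sigma=\{w:\ \partial g(w)\text{ is a segment of positive length}\}.$$
For $w\in\Sigma$ write $\partial g(w)=[p^-,p^+]$ and $p^+-p^-=j\nu$, with $j=j(w)>0$ and $|\nu|=1$. The interval of normal slopes is $I_w=[p^-\!\cdot\nu,\ p^+\!\cdot\nu]$. Let $\mathcal H$ be the $(m-1)$-dimensional Hausdorff measure. For $m=1$, $\mathcal H$ is counting measure and $\Sigma$ is the set of all points of non-differentiability, which may be dense.

For $s\ge0$ and a compact interval $I$, possibly a single point, let $U,U'$ be uniform on $I$, with $U,U',N$ independent. Define
$$\Psi(s,I)=\mathbb E|U+sN|-\tfrac14\mathbb E|U-U'|-\tfrac14\mathbb E\big[N^2|U-U'+sN|\big]-\tfrac{\gamma}3s, \tag{4}$$
$$W(\sigma,\lambda)=\int_\Sigma\pi(w)\,j(w)^2\,\Psi(\sigma,\lambda I_w)\,\mathcal H(\mathrm dw).$$
Since $\Psi(s,-I)=\Psi(s,I)$, the labelling of $p^\pm$ does not matter.

**Theorem 3.** *Assume A0 and A1. The function $W$ is finite, continuous and homogeneous of degree one on $[0,\infty)^2$, and*
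$$V(\sigma,\lambda)=\sigma^2\big\{W(\sigma,\lambda)+o(\sigma+\lambda)\big\}\qquad\text{as }(\sigma,\lambda)\to(0,0).$$
*If $\mathcal H(\Sigma)>0$, then $W>0$ away from the origin, and for the sequences (2) the scaling limit holds with*

*(a) $\alpha=1/(2+2v)$ and $\Gamma=W(0,r/2)$, if $0<v<1/2$;*

*(b) $\alpha=1/3$ and $\Gamma=W(1,r/2)$, if $v=1/2$;*

*(c) $\alpha=1/3$ and $\Gamma=W(1,0)=\frac\gamma6\int_\Sigma\pi j^2\,\mathrm d\mathcal H$, if $v>1/2$, and also if $\lambda_d=0$.*

*Proof.* See Appendix C. ∎

Nothing is assumed about $g$ between its kinks. For instance, its Hessian may have a Cantor part.

### 3.4 Optimal choice of both parameters

Let $J_d^*=\sup\{J_d(\sigma,\lambda):\sigma>0,\ \lambda\in[0,\infty]\}$. With $U_w$ uniform on $I_w$, set
$$M_2=\int_\Sigma\pi j^2\,\mathrm d\mathcal H,\qquad M_3=\int_\Sigma\pi j^3\,\mathrm d\mathcal H,\qquad M_4=\int_\Sigma\pi j^2\,\mathbb E[U_w^2]\,\mathrm d\mathcal H .$$
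These integrals are finite under A0 (Appendix C).

**Theorem 4.** *Assume A0 and A1.*

*(a) Suppose $\mathcal H(\Sigma)>0$. The minimizers of $W(1,\cdot)$ on $[0,\infty)$ form a non-empty compact set $\mathcal K\subset(0,\infty)$. The minimum $W_*$ satisfies*
$$W_*\le\Big(1-\frac{M_3^2}{48\gamma^2M_2M_4}\Big)W(1,0), \tag{5}$$
*and $d^{2/3}J_d^*\to h_{1/3}W_*^{-2/3}$. Moreover, $J_d(\sigma_d,\lambda_d)/J_d^*\to1$ if and only if*
$$a_d(\sigma_d,\lambda_d)\to a^*_{1/3}\qquad\text{and}\qquad\operatorname{dist}(\lambda_d/\sigma_d,\mathcal K)\to0 .$$

*(b) If $\mathcal H(\Sigma)=0$, then $d^{2/3}J_d^*\to\infty$.*

*(c) Always $J_d^*=O(d^{-1/3})$. If the distributional third derivatives of $g$ are not all functions in $L^2(\pi)$, then $J_d^*=o(d^{-1/3})$. Under A2, $d^{1/3}J_d^*\to h_{1/6}\{\min_{\kappa\ge0}K(1,\kappa)\}^{-1/3}$.*

*Proof.* See Appendix D. ∎

In case (a), optimally tuned MY-MALA is faster than optimally tuned P-MALA or sG-MALA by the factor $(W(1,0)/W_*)^{2/3}>1$.

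**Example 1 (Laplace target).** Let $\pi(x)=e^{-|x|}/2$. Then $\Sigma=\{0\}$, $j=2$ and $I_0=[-1,1]$. We get $W(1,0)=\gamma/3$, which is the constant in [2, Theorem 2]. Also $M_2=2$, $M_3=4$ and $M_4=2/3$, so by (5) the gain is at least
$$\big(1-1/(4\gamma^2)\big)^{-2/3}>1.39 .$$
Expanding (4) gives
$$W(1,\kappa)=-\frac\kappa3+\gamma\Big(\frac13+\frac{\kappa^2}3-\frac{11\kappa^4}{180}+\frac{17\kappa^6}{840}-\cdots\Big).$$
Numerical evaluation places the minimum at $\kappa\approx0.74$, with a gain of about $1.45$.

**Example 2 (Quadratic potentials with a penalty).** If $g(x)=|x|+x^2/2+\text{const}$, then $W$ is $2\pi(0)$ times its Laplace counterpart, so the optimal $\kappa$ and the gain are unchanged. If $g$ is a positive definite quadratic on $\mathbb R^m$ plus the total variation $\sum_i|x_{i+1}-x_i|$, then $j=2\sqrt2$ and $\Sigma$ is the union of the hyperplanes $\{x_i=x_{i+1}\}$, up to an $\mathcal H$-null set. In both cases Theorem 3 proves the $d^{-2/3}$ scaling suggested by the simulations in [2, Section 4.2].

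## 4 Practical implications

For regular one-dimensional potentials, (3) increases with $r$. The advice of [2] to keep $\lambda$ small is therefore optimal among all choices of parameters, including for light-tailed targets.

For potentials with kinks of codimension one, $\lambda$ should be proportional to the proposal standard deviation $\sigma$, and $\sigma$ should be tuned to an acceptance rate of $0.360$. The drift then changes over a distance comparable to one proposal step. Taking $\lambda\ll\sigma$ loses a constant factor, and taking $\lambda\gg\sigma$ loses an unbounded one.

For the potential $\theta|x|$, Example 1 gives the rule $\lambda\approx0.74\,\sigma/\theta$. For a general potential, the explicit choice $\lambda=\sigma M_3/(12\gamma M_4)$ already achieves the bound (5).

## 5 Discussion

The effect of the Moreau–Yosida envelope depends on the regularity of the target. It does not accelerate MALA on regular one-dimensional factors, and with the right $\lambda$ it always does so when there are kinks of codimension one. For potentials of intermediate regularity, Theorem 1 still gives the diffusion limit and reduces the choice of step size to the single-block integral $V$.

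The results concern stationary chains, products of blocks of fixed dimension, and exact proximity maps. They do not cover hard constraints, where $g$ takes the value $+\infty$.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] F. R. Crucinio, A. Durmus, P. Jiménez and G. O. Roberts. Optimal scaling results for Moreau-Yosida Metropolis-adjusted Langevin algorithms. arXiv:2301.02446.

[3] P. Dobson, J. M. Sanz-Serna and K. C. Zygalakis. Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

[4] A. Durmus, S. Le Corff, É. Moulines and G. O. Roberts. Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. *J. Appl. Probab.* 54, 2017.

[5] A. Durmus, É. Moulines and M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM J. Imaging Sci.* 11, 2018.

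[6] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[7] B. Jourdain, T. Lelièvre and B. Miasojedow. Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. *Ann. Appl. Probab.* 25, 2015.

[8] O. Kallenberg. *Foundations of Modern Probability*, 3rd edition. Springer, 2021.

[9] P. Neal, G. O. Roberts and W. K. Yuen. Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. *Ann. Appl. Probab.* 22, 2012.

[10] M. Pereyra. Proximal Markov chain Monte Carlo algorithms. *Stat. Comput.* 26, 2016.

[11] N. S. Pillai. Optimal scaling for the proximal Langevin algorithm in high dimensions. *J. Mach. Learn. Res.* 25(404), 2024.

[12] A. Poliakovsky. Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga type functionals. arXiv:1703.04208.

[13] G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7, 1997.

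[14] G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60, 1998.

[15] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[16] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[17] G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143, 2013.

[18] J. Vogrinc and W. S. Kendall. Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. arXiv:1910.09485.

[19] J. Vogrinc, S. Livingstone and G. Zanella. Optimal design of the Barker proposal and other locally-balanced Metropolis–Hastings algorithms. arXiv:2201.01123.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line, and $C_m$ depends only on $m$. The symbol $\mathsf p(\cdot)$ denotes a bound that is polynomial in the norms of its arguments. All estimates in this appendix are uniform in $\lambda\in[0,\infty]$. We write $b=b_\lambda$, and $O(\sigma^\infty)$ means $O(\sigma^n)$ for every $n$.

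By A0, $\pi(x)\le Ce^{-c|x|}$, $g$ has a minimizer $x_*$, and all subgradients at $x$ are bounded by $\mathsf p(x)$. For $\lambda<\infty$,
$$b(x)\in\partial g\big(x-\lambda b(x)\big), \tag{6}$$
and for $\lambda>0$ this inclusion determines $b(x)$. Monotonicity of $\partial g$ gives $|b|\le|u|$. For $0<\lambda<\infty$, $b$ is $1/\lambda$-Lipschitz and vanishes at $x_*$. Since $\partial g$ has a closed graph, $\lambda\mapsto b_\lambda(x)$ is continuous on $[0,\infty]$ whenever $g$ is differentiable at $x$.

Expanding the Gaussian densities gives
$$\rho(x,y)=f(x)-f(y)+\tfrac12(y-x)\cdot\big(b(x)+b(y)\big),\qquad f=g+\tfrac{\sigma^2}8|b|^2. \tag{7}$$
With $y=x+\sigma\zeta$, this reads
$$\frac\rho\sigma=\zeta\cdot\Big[\frac{b(x)+b(y)}2-\int_0^1u(x+\theta\sigma\zeta)\,\mathrm d\theta\Big]+\frac\sigma8\big(b(x)-b(y)\big)\cdot\big(b(x)+b(y)\big). \tag{8}$$
If $b$ is affine, the trapezoidal rule is exact for $g^\lambda$, and
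$$\rho(x,y)=(f-g^\lambda)(x)-(f-g^\lambda)(y). \tag{9}$$

The proposal corresponds to $\zeta=Z-\sigma b(X)/2$ with $Z\sim\mathrm N(0,I_m)$. Hence
$$|Y-X|+|\rho(X,Y)|\le\sigma\,\mathsf p(X,Z)\qquad(\sigma\le1). \tag{10}$$
Let $R=\log^2(1/\sigma)$ and define the symmetric set
$$\mathsf G=\{(x,y):\ |x|\le R,\ |y|\le R,\ |x-y|\le\sigma R\}.$$
For small $\sigma$, $(X,Y)\in\mathsf G$ as soon as $|X|,|Z|\le R/2$. Therefore, as $\sigma\to0$,
$$\mathbb E[(1+\rho^2)\mathbf 1_{\mathsf G^c}]=O(\sigma^\infty),\qquad\sup_{\mathsf G}|\rho|\to0,\qquad\sup_{|x|\le R}\sigma|u(x)|\to0. \tag{11}$$

### A.2 Bounds on $V$ and on the acceptance rate

**Lemma 1.** *If $\sigma\to0$ and $\lambda\to\lambda_0\in[0,\infty]$, then $V/\sigma^2\to\mathbb E_\pi|b_{\lambda_0}-u|^2$. The limit vanishes if and only if $\lambda_0=0$.*

*Proof.* By (6) and (8), $\rho/\sigma\to Z\cdot(b_{\lambda_0}-u)(X)$ whenever $g$ is differentiable at $X$, and (10) gives domination. Suppose $\lambda_0>0$ and $b_{\lambda_0}=u$ a.e. Then $g-g^{\lambda_0}$ is constant, and it vanishes at $x_*$. But $g(x)=g^{\lambda_0}(x)$ only when $x$ minimizes $g$. So $g$ is constant, which contradicts A0. ∎

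**Lemma 2.** *If $V/\sigma^6\to M<\infty$ along some sequence $(\sigma,\lambda)$ with $\sigma\to0$, then $D^3g\in L^2(\pi)$ and $\mathbb E_\pi|D^3g|^2\le C_mM$. In all cases, $V\ge c\sigma^6$ for small $\sigma$.*

*Proof.* Put $x_i=x+i\sigma\zeta$. The terms of (7) that are linear in $b$ cancel in the identity
$$f(x_3)-3f(x_2)+3f(x_1)-f(x_0)=\rho(x_0,x_2)+\rho(x_1,x_3)-2\rho(x_0,x_1)-2\rho(x_2,x_3).$$
Let $x$ range over a fixed ball. For small $\sigma$, the conditional density of $(Y-x)/\sigma$ on $\{|\zeta|\le2\}$ is bounded below by a constant depending only on $m$. Also $\pi(x_i)/\pi(x)\to1$ uniformly. So the left side, divided by $\sigma^3$, has squared norm at most $C_mM+o(1)$ in $L^2(\pi(x)\,\mathrm dx\,\mathrm d\zeta)$ on the product of that ball with $\{|\zeta|<1\}$.

Since $f\to g$ locally uniformly, this quotient converges in the sense of distributions to $D^3g[\zeta,\zeta,\zeta]$. By weak compactness, the limit is a function and obeys the same bound. Testing in $\zeta$ against functions dual to the cubic monomials isolates each third derivative. Letting the ball grow proves the first claim.

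If the second claim fails, we can take $M=0$. Then $g$ is quadratic, with a positive definite Hessian $H$. Take $x_*=0$. We have $b(x)=Bx$ with $B=H(I+\lambda H)^{-1}$, and
$$(f-g^\lambda)(x)=\tfrac12x\cdot Ex,\qquad E=H-B+\sigma^2B^2/4\ \ge\ c\sigma^2I .$$
The last bound holds because $h-\beta+\sigma^2\beta^2/4\ge\min(h/2,\sigma^2h^2/16)$ for $0\le\beta\le h$. By (9),
$$V\ge\mathbb E\operatorname{Var}(\rho\mid X)\ge\sigma^2\,\mathbb E\big|E(X-\sigma^2BX/2)\big|^2\ge c\sigma^6,$$
which contradicts $M=0$. ∎

Let $\Lambda$ be the law of $(X,Y)$. The law of $(Y,X)$ is $e^\rho\Lambda$. For small $\sigma$, define
$$\Lambda_{\mathsf G}=\Lambda(\,\cdot\mid\mathsf G),\qquad S=\tfrac12(1+e^\rho)\Lambda_{\mathsf G},\qquad\tau=\tanh(\rho/2).$$
Then $S$ is a symmetric probability measure, $\tau(y,x)=-\tau(x,y)$, and
$$\Lambda_{\mathsf G}=(1-\tau)S,\qquad e^\rho\Lambda_{\mathsf G}=(1+\tau)S. \tag{12}$$
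By (11) and Lemma 2, as $\sigma\to0$,
$$\sup_{\mathsf G}|\tau|\to0,\qquad\mathbb E_S\tau^2=(1+o(1))V/4. \tag{13}$$

**Lemma 3.** *For small $\sigma$ and all $d$, $a_d\le e^{-dV/10}$ and $J_d\le C\sigma^2e^{-dV/20}$. For each $\sigma_1>0$ there is $c>0$ such that $V\ge c$ and $a_d+J_d\le Ce^{-cd}$ whenever $\sigma\ge\sigma_1$.*

*Proof.* Let $\mathsf h=\mathbb Ee^{\rho/2}$, the Hellinger affinity of $\Lambda$ and $e^\rho\Lambda$. Since $1\wedge e^t\le e^{t/2}$, we have $a_d\le\mathsf h^d$. For small $\sigma$, (12), (13) and Lemma 2 give
$$\mathsf h\le\Lambda(\mathsf G^c)+\mathbb E_S\sqrt{1-\tau^2}\le1-V/10 .$$
The Cauchy–Schwarz inequality and (10) give $J_d\le C\sigma^2\sqrt{a_d}$.

For any $\sigma$, stationarity and Cauchy–Schwarz give $J_d\le C\sqrt{a_d}$, and Jensen's inequality gives $\mathsf h\ge e^{-\sqrt V/2}$. It remains to show that $\sup_{\sigma\ge\sigma_1,\lambda}\mathsf h<1$. By Scheffé's lemma, $\mathsf h$ is continuous on $(0,\infty)\times[0,\infty]$. For every $t>0$,
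$$\mathsf h\le\mathbb P(|X|>t)^{1/2}+\mathbb P(|Y|\le t)^{1/2}\le\mathbb P(|X|>t)^{1/2}+C(t/\sigma)^{m/2},$$
so $\mathsf h\to0$ uniformly as $\sigma\to\infty$. By compactness it is enough to exclude $\mathsf h=1$, that is, $\rho=0$ a.e.

In that case, choose affinely independent $y_0,\dots,y_m$ with $\rho(\cdot,y_i)=0$ a.e. Subtracting these equations in (7) shows that each $(y_i-y_0)\cdot b$ is a.e. affine. So $g^\lambda$ is a polynomial of degree at most two and (9) applies. Thus $(g-g^\lambda)+\sigma^2|b|^2/8$ is constant. Both terms are non-negative and vanish at $x_*$. Hence $b=0$ and $g=g^\lambda$ is constant, which contradicts A0. ∎

### A.3 Averaging of the acceptance probability

Write $S(\mathrm dx,\mathrm dy)=\tilde\pi(\mathrm dx)Q(x,\mathrm dy)$. The Markov operator $Q$ is self-adjoint on $L^2(\tilde\pi)$.

**Lemma 4.** *There is $\delta\in(0,1]$ such that the spectrum of $Q$ lies in $[-1+\delta,1]$ for all small $\sigma$.*

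*Proof.* By (11), $\frac12\mathbf 1_{\mathsf G}\Lambda\le S\le2\,\mathbf 1_{\mathsf G}\Lambda$, so $\tilde\pi\le2\pi\mathbf 1_{\{|x|\le R\}}$. If $|x|,|y|\le R$ and $|x-y|\le2\sigma$, then $(x,y)\in\mathsf G$, $c\le\pi(y)/\pi(x)\le C$ and $q(x,y)\ge c\sigma^{-m}$.

Consider the measure $\sigma^{-2m}\pi(x)\,\mathrm dx\,\mathrm dy\,\mathrm dw$ on triples of points of $B(0,R)$ with pairwise distances at most $2\sigma$. Its first marginal is at least $c\tilde\pi$, because $B(x,\sigma)\cap B(0,R)$ has volume at least $c\sigma^m$. Each of its three pair marginals is at most $CS$. For $\psi\in L^2(\tilde\pi)$, square the identity
$$2\psi(x)=[\psi(x)+\psi(y)]+[\psi(x)+\psi(w)]-[\psi(y)+\psi(w)]$$
and integrate it against this measure. This gives
$$\|\psi\|^2\le C\,\mathbb E_S[(\psi(X)+\psi(Y))^2]=2C\langle\psi,(1+Q)\psi\rangle. \qquad∎$$

For the rest of this subsection, take a sequence $(\sigma_d,\lambda_d)$ with $dV\to4\vartheta^2$, where $\vartheta\in[0,\infty)$, and set $a=2\Phi(-\vartheta)$. Lemmas 3 and 2 give $\sigma_d=O(d^{-1/6})$. Let $\mathbb E_\Lambda$ and $\mathbb E_S$ denote expectation when the pairs $(X_i,Y_i)_{i\le d}$ are i.i.d. with law $\Lambda$ and $S$ respectively. Put $\tau_i=\tau(X_i,Y_i)$ and $T=\sum_i\tau_i$.

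**Proposition 1.** *Under $S^{\otimes d}$, $\sum_i\tau_i^2\to\vartheta^2$ in probability, $T$ converges in law to $\vartheta N$, and every exponential moment of $T$ is bounded in $d$. Uniformly over functions $F=F(\mathbf X,\mathbf Y)$ with $|F|\le1$,*
$$\mathbb E_\Lambda[F]=\mathbb E_S[Fe^{-T-\vartheta^2/2}]+o(1),\qquad\mathbb E_\Lambda[F\mathcal A]=\mathbb E_S[Fe^{-|T|-\vartheta^2/2}]+o(1). \tag{14}$$
*In particular, $a_d\to\mathbb Ee^{-\vartheta|N|-\vartheta^2/2}=a$.*

*Proof.* The $\tau_i$ are i.i.d. and symmetric. By (13) they are uniformly $o(1)$ and $d\,\mathbb E_S\tau^2\to\vartheta^2$. The first three claims follow from Chebyshev's inequality, Lindeberg's theorem and $\mathbb E_Se^{tT}=(\mathbb E_S\cosh t\tau)^d$.

Expanding logarithms shows that $\prod_i(1\pm\tau_i)-e^{\pm T-\vartheta^2/2}\to0$ in probability. The convergence also holds in $L^1$, since the products have bounded second moment $(1+\mathbb E_S\tau^2)^d$. As $d\Lambda(\mathsf G^c)\to0$, we may replace $\Lambda^{\otimes d}$ by $\Lambda_{\mathsf G}^{\otimes d}$. By (12), the densities of $\Lambda_{\mathsf G}^{\otimes d}$ and $\mathcal A\Lambda_{\mathsf G}^{\otimes d}$ with respect to $S^{\otimes d}$ are $\prod_i(1-\tau_i)$ and $\min\{\prod_i(1-\tau_i),\prod_i(1+\tau_i)\}$. This proves (14). ∎

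Let $A_d(\mathbf x)=\mathbb E_\Lambda[\mathcal A\mid\mathbf X=\mathbf x]$. The next result says that $A_d$ is asymptotically uncorrelated with every slowly varying function of the chain.

**Proposition 2.** *Let $F_d:(\mathbb R^m)^d\to[0,1]$ satisfy $\mathbb E_\Lambda[\mathcal A\,(F_d(\mathbf X)-F_d(\mathbf Y))^2]\to0$. Then $\mathbb E_{\pi_d}[F_d(A_d-a)]\to0$.*

*Proof.* By (14) and the tightness of $T$, $\mathbb E_S[(F_d(\mathbf X)-F_d(\mathbf Y))^2]\to0$.

Take i.i.d. uniform signs $\epsilon_i$, independent of $(\mathbf X,\mathbf Y)\sim S^{\otimes d}$. Form $(\mathbf X^\epsilon,\mathbf Y^\epsilon)$ by exchanging $X_i$ and $Y_i$ whenever $\epsilon_i=-1$. This pair again has law $S^{\otimes d}$, and its value of $T$ is $\sum_i\epsilon_i\tau_i$.

Let $Q_i$ denote $Q$ acting on the $i$-th variable in $L^2(\tilde\pi^{\otimes d})$. The transition from $\mathbf X$ to $\mathbf Y$ has operator $\prod_iQ_i$, and the transition from $\mathbf X$ to $\mathbf X^\epsilon$ has operator $\prod_i\frac{1+Q_i}2$. For numbers $s_i\in[-1+\delta,1]$,
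$$1-\prod_i\frac{1+s_i}2\le\frac1\delta\Big(1-\prod_is_i\Big).$$
Indeed, if all $s_i\ge0$ this follows from $(1+s_i)/2\ge s_i$. Otherwise $|\prod_is_i|\le1-\delta$ and the right side is at least $1$. The $Q_i$ are commuting self-adjoint operators, so Lemma 4 and the joint spectral theorem give
$$\mathbb E[(F_d(\mathbf X)-F_d(\mathbf X^\epsilon))^2]\le\delta^{-1}\,\mathbb E_S[(F_d(\mathbf X)-F_d(\mathbf Y))^2]\to0 .$$
Consequently, for each real $t$,
$$\begin{aligned}\mathbb E_S[F_d(\mathbf X)e^{\mathrm itT}]&=\mathbb E\big[F_d(\mathbf X^\epsilon)e^{\mathrm it\sum_i\epsilon_i\tau_i}\big]=\mathbb E_S\Big[F_d(\mathbf X)\prod_i\cos(t\tau_i)\Big]+o(1)\\&=e^{-t^2\vartheta^2/2}\,\mathbb E_S[F_d(\mathbf X)]+o(1).\end{aligned}$$
Take a subsequence on which $\mathbb E_S[F_d(\mathbf X)]$ has a limit $c_0$. By Lévy's continuity theorem, the law of $T$ weighted by $F_d(\mathbf X)$ converges to $c_0\,\mathrm N(0,\vartheta^2)$. Then (14) and uniform integrability give $\mathbb E_{\pi_d}[F_d]\to c_0$ and $\mathbb E_{\pi_d}[F_dA_d]\to c_0a$. Every subsequence has such a further subsequence, which proves the claim. ∎

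**Proposition 3.** *For any integers $n=n_d\to\infty$, $\ n^{-1}\sum_{k<n}A_d(X_k^d)\to a$ in $L^2$.*

*Proof.* Let $P_d$ be the transition operator of the chain, and let $F_d=n^{-2}\sum_{k,k'<n}P_d^{|k-k'|}A_d$. This function takes values in $[0,1]$. By stationarity,
$$\mathbb E\Big[\Big(\frac1n\sum_{k<n}A_d(X^d_k)-a\Big)^2\Big]=\mathbb E_{\pi_d}[F_d(A_d-a)]-a(a_d-a).$$
The weights of the powers $P_d^k$ in $F_d$ form a unimodal sequence bounded by $2/n$. Hence $|F_d-P_dF_d|\le4/n$, and
$$\mathbb E_\Lambda[\mathcal A\,(F_d(\mathbf X)-F_d(\mathbf Y))^2]=2\,\mathbb E_{\pi_d}[F_d(F_d-P_dF_d)]\le8/n .$$
Propositions 1 and 2 finish the proof. ∎

### A.4 Proof of Theorem 1

For (a), it suffices to consider sequences along which $dV$ has a limit in $[0,\infty]$. A finite limit is covered by Proposition 1. If $dV\to\infty$, both terms tend to zero by Lemma 3.

For (b), part (a) shows that $dV$ has a finite limit. So Section A.3 applies and $\sigma=\sigma_d\to0$. We use tightness and the martingale problem, as in [2, 4, 7].

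Put $\xi_k=X^d_{k,1}$, and let $\mathcal A'$ be $\mathcal A$ with the term $i=1$ omitted. Then $|\mathcal A-\mathcal A'|\le|\rho(X_1,Y_1)|$, and $\mathcal A'$ depends only on the other blocks. By (10),
$$J_d=m^{-1}\,\mathbb E|Y-X|^2\,\mathbb E_\Lambda[\mathcal A']+O(\sigma^3)=\sigma^2(a+o(1)).$$

*Tightness.* By (10), $\xi_{k+1}-\xi_k$ has $L^4$ norm $O(\sigma)$. Replacing $\mathcal A$ by $\mathcal A'$ shows that its conditional mean given $X^d_k$ is bounded by $\sigma^2\mathsf p(\xi_k)$. The inequalities of Burkholder and Minkowski give
$$\mathbb E|\xi_{k+n}-\xi_k|^4\le C(n^2\sigma^4+n^4\sigma^8).$$
Thus $\mathbb E|L^d_t-L^d_s|^4\le C(|t-s|^2+|t-s|^4)$, and $(L^d)$ is tight by Kolmogorov's criterion [8, Theorem 23.7]. Every limit point has one-time marginals $\pi$.

*The generator.* Let $\chi\in C_c^\infty(\mathbb R^m)$, viewed as a function of the first block. Set $\psi=\frac12(\Delta\chi-u\cdot\nabla\chi)$, which is bounded. In
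$$\sigma^{-2}(P_d\chi-\chi)(\mathbf x)=\sigma^{-2}\,\mathbb E_\Lambda[(\chi(Y_1)-\chi(x_1))\mathcal A\mid\mathbf X=\mathbf x],$$
replace $\mathcal A$ by $\mathcal A'$. The error in $L^1(\pi_d)$ is at most $C\sqrt V/\sigma$, which tends to zero by Lemma 1 because $\lambda_d\to0$. The conditional expectation now factorizes. By Taylor's formula, the first factor is $\frac12(\Delta\chi-b\cdot\nabla\chi)(x_1)+O(\sigma\mathsf p(x_1))$, which tends to $\psi$ in $L^1(\pi)$. The second factor differs from $A_d$ by $O(\sigma)$ in $L^1$. Hence
$$\sigma^{-2}(P_d\chi-\chi)(\mathbf x)-A_d(\mathbf x)\psi(x_1)\to0\qquad\text{in }L^1(\pi_d). \tag{15}$$

*Averaging.* Fix $s<t$ and let $k$ run over $\lceil s/\sigma^2\rceil\le k<\lceil t/\sigma^2\rceil$. We claim that
$$\sigma^2\sum_k\big(A_d(X^d_k)-a\big)\psi(\xi_k)\to0\qquad\text{in }L^1. \tag{16}$$
The $L^1$ norm of this sum is at most $C\|\psi\|_{L^1(\pi)}$, so we may assume that $\psi$ is bounded and Lipschitz. Split the sum into runs of $n=\lceil\sigma^{-1/2}\rceil$ consecutive terms, and freeze $\psi(\xi_k)$ at the start of each run. The total error, including an incomplete last run, is $O(n\sigma)$. Proposition 3 and stationarity then give (16).

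*Identification of the limit.* The process $\chi(\xi_n)-\sum_{k<n}(P_d\chi-\chi)(X^d_k)$ is a martingale for the filtration of the whole chain. Let $\Xi$ be a bounded continuous function of finitely many values of a path on $[0,s]$. By (15) and (16),
$$\mathbb E\Big[\Big(\chi(L^d_t)-\chi(L^d_s)-a\sigma^2\sum_k\psi(\xi_k)\Big)\Xi(L^d)\Big]\to0 .$$
Both $\xi_k$ and the marginals of a limit point $L$ have law $\pi$. So we may again approximate $\psi$ in $L^1(\pi)$ by bounded Lipschitz functions and pass to the limit. It follows that $\chi(L_t)-a\int_0^t\psi(L_{t'})\,\mathrm dt'$ is a martingale, and $L$ solves the martingale problem of (1).

For a constant non-degenerate diffusion matrix and a locally bounded measurable drift, this problem has at most one solution with a given initial law. This follows from Girsanov's theorem and localization [16, Sections 6.4 and 10.1]. The whole sequence therefore converges. ∎

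## Appendix B. Proof of the result for regular targets

### B.1 An oscillation bound

This subsection uses only convexity. The distributional Laplacian $\mu=\Delta g$ is a non-negative Radon measure. Let $\operatorname{osc}(x,r)$ be the diameter of $\bigcup_{|x'-x|<r}\partial g(x')$. The following estimate is classical in nature, and we include its proof.

**Lemma 5.** *For all $x$ and $r>0$,*
$$\operatorname{osc}(x,r)\le C_mr^{1-m}\mu(B(x,5r)),\qquad\mu(B(x,r))\le C_mr^{m-1}\sup_{B(x,2r)}|u| .$$

*Proof.* The second bound follows by integrating $\mu$ against a cutoff function.

For the first, suppose that $g$ is smooth and $x=0$. Subtract the tangent plane at $0$, so that $g\ge g(0)=0$. The mean $\bar g(s)$ of $g$ on the sphere of radius $s$ is convex and vanishes at $0$. By the divergence theorem,
$$\bar g(4r)\le4r\,\bar g'(4r)=C_mr^{2-m}\mu(B(0,4r)).$$
Since $g$ is subharmonic and non-negative, the Poisson formula gives $g\le C_m\bar g(4r)$ on $B(0,2r)$. Convexity then gives $|\nabla g|\le C_m\bar g(4r)/r$ on $B(0,r)$.

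For general $g$, mollify. The gradients converge at every point of differentiability, and every subgradient is a convex combination of limits of gradients at such points. ∎

### B.2 Proof of Theorem 2

Since $D^2g$ is positive semidefinite, Lemma 5 bounds its mass on balls polynomially. By A2 and the Poincaré inequality, its $L^2$ norm on balls also grows at most polynomially. In particular $K$ is finite.

Write $y=x+\sigma\zeta$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. By (11),
$$V=\iint\rho(x,y)^2\,\mathbf 1_{\mathsf G}(x,y)\,\pi(x)\,\varphi\big(\zeta+\sigma b(x)/2\big)\,\mathrm dx\,\mathrm d\zeta+O(\sigma^\infty).$$
The weight multiplying $\rho^2$ is at most $Ce^{-c|x|-c|\zeta|}$, and it tends pointwise to $\pi(x)\varphi(\zeta)$. It therefore suffices to expand $\rho$ in $\mathsf L=L^2(e^{-c|x|-c|\zeta|}\,\mathrm dx\,\mathrm d\zeta)$.

Say that a family of functions of $(x,\zeta)$ converges *tamely* if, for every $\zeta$ and $r$, it converges in $L^2(B(0,r))$ with norms bounded by $\mathsf p(r,\zeta)$. Summing over annuli and using dominated convergence shows that tame convergence implies convergence in $\mathsf L$.

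For each $\zeta$ and almost every $x$,
$$\begin{aligned}E_1&:=\frac{g(x)-g(y)+\frac\sigma2\zeta\cdot(u(x)+u(y))}{\sigma^3}=\frac12\int_0^1\theta(1-\theta)\,D^3g(x+\theta\sigma\zeta)[\zeta,\zeta,\zeta]\,\mathrm d\theta,\\E_2&:=\frac{u(y)-u(x)}\sigma=\int_0^1D^2g(x+\theta\sigma\zeta)\,\zeta\,\mathrm d\theta .\end{aligned}$$
By continuity of translations in $L^2$, $E_1\to D^3g[\zeta,\zeta,\zeta]/12$ and $E_2\to D^2g\,\zeta$ tamely.

Next let $E_3=(b-u)/\lambda$, with $E_3=-D^2g\,u$ when $\lambda=0$. By (6), $b(x)=u(x-\lambda b(x))$. Alexandrov's theorem states that the gradient of a convex function is differentiable almost everywhere, with derivative the density of the distributional Hessian ([15, Theorem 13.51], [6, Section 6.4]). So $E_3\to-D^2g\,u$ almost everywhere. On $B(0,r)$, with $M=1+\sup_{B(0,r)}|u|$, Lemma 5 gives
$$|E_3(x)|\le\lambda^{-1}\operatorname{osc}(x,\lambda M)\le\frac{C_mM}{|B(x,5\lambda M)|}\int_{B(x,5\lambda M)}\Delta g .$$
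The right side converges in $L^2(B(0,r))$, with norms bounded by $\mathsf p(r)$. By Vitali's theorem, $E_3(x)\to-D^2g\,u$ tamely. The translate $E_3(y)$ has the same tame limit.

Formula (7) can be written as
$$\frac\rho\sigma=\sigma^2E_1+\frac\lambda2\,\zeta\cdot\big(E_3(x)+E_3(y)\big)-\frac\sigma8\Big(\sigma E_2+\lambda\big(E_3(y)-E_3(x)\big)\Big)\cdot\big(b(x)+b(y)\big).$$
The last factor is bounded by $\mathsf p(x,\zeta)$ and tends to $2u(x)$. Hence, in $\mathsf L$,
$$\frac\rho\sigma=\frac{\sigma^2}{12}D^3g[\zeta,\zeta,\zeta]-\Big(\lambda+\frac{\sigma^2}4\Big)\zeta\cdot D^2g\,u+o(\sigma^2+\lambda).$$
For a standard Gaussian $Z$, the variable $D^3g[Z,Z,Z]-3Z\cdot\nabla\Delta g$ is orthogonal to linear functions of $Z$ and has variance $6|D^3g|^2$. It follows that
$$V/\sigma^2=K(\sigma^2,\lambda)+o\big((\sigma^2+\lambda)^2\big).$$

Suppose $K(s,\lambda)=0$ with $(s,\lambda)\ne(0,0)$. Then either $s=0$ or $D^3g=0$, and in both cases $D^2g\,u=0$ a.e. So the continuous function $|u|^2$ is constant. It vanishes at $x_*$, so $g$ is constant, a contradiction. By homogeneity $K(s,\lambda)\ge c(s+\lambda)^2$, which proves the equivalence. Cases (a)–(c) follow by substituting (2). ∎

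## Appendix C. Proof of the result for non-differentiable targets

### C.1 Local structure of a convex function

For $w\in\mathbb R^m$, the convex functions $g_\varepsilon(t)=(g(w+\varepsilon t)-g(w))/\varepsilon$ converge locally uniformly, as $\varepsilon\to0$, to
$$g_w(t)=\max_{p\in\partial g(w)}p\cdot t .$$
Hence $u(w+\varepsilon t)\to\nabla g_w(t)$ for almost every $t$, with local bounds. If $w\in\Sigma$, then $g_w(t)=p^-\!\cdot t+j(\nu\cdot t)_+$. It follows that $\Sigma$ is the approximate jump set of $u$. Points with $\dim\partial g(w)\ge2$ are approximate discontinuities of $u$ that are not jumps.

The function $u$ has locally bounded variation [6, Section 6.3]. We use three standard facts about such functions [1, Lemma 3.76 and Theorem 3.78]. First, $\mathcal H$-almost every approximate discontinuity is a jump. Second, $Du$ vanishes on $\mathcal H$-null sets. Third, $Du=(p^+-p^-)\otimes\nu\,\mathcal H$ on the jump set. Taking traces gives
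$$\mu(\{w:\dim\partial g(w)\ge2\})=0,\qquad\mu|_\Sigma=j\,\mathcal H|_\Sigma. \tag{17}$$
By Lemma 5, $\int\pi\,\mathsf p\,\mathrm d\mu<\infty$ for every polynomial bound $\mathsf p$. So $M_2,M_3,M_4$ are finite. Since $|\Psi(s,I)|\le C(s+\max_{t\in I}|t|)$, the function $W$ is finite and continuous. Its homogeneity is clear from (4).

### C.2 An integral formula for $\Psi$

Let $F_I$ be the distribution function of the uniform law on $I$. For $n,r\in\mathbb R$ define
$$D_{s,I}(r,n)=\frac{F_I(r)+F_I(r+sn)}2-\int_0^1\mathbf 1\{r+\theta sn>0\}\,\mathrm d\theta .$$

**Lemma 6.** *We have $\Psi(s,I)=\mathbb E\big[N^2\int_{\mathbb R}D_{s,I}(r,N)^2\,\mathrm dr\big]$. This is positive if $s>0$ or if $I$ has positive length.*

*Proof.* Fix $n$. Let $\beta$ be Bernoulli$(1/2)$ and let $\theta$ be uniform on $[0,1]$, with $U,\beta,\theta$ independent. Almost everywhere, $D_{s,I}(\cdot,n)$ is the difference of the distribution functions of $\eta_1=U-\beta sn$ and $\eta_2=-\theta sn$. The energy distance identity [17], with primes denoting independent copies, reads
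$$\int D_{s,I}(r,n)^2\,\mathrm dr=\mathbb E|\eta_1-\eta_2|-\tfrac12\mathbb E|\eta_1-\eta_1'|-\tfrac12\mathbb E|\eta_2-\eta_2'| .$$
The right side equals
$$\tfrac12\mathbb E|U+\theta sn|+\tfrac12\mathbb E|U-\theta sn|-\tfrac14\mathbb E|U-U'|-\tfrac14\mathbb E|U-U'+sn|-\tfrac16s|n| .$$
Multiply by $n^2$ and average over $n=N$. Since $\int_t^\infty n\,\Phi'(n)\,\mathrm dn=\Phi'(t)$, the variable $\theta N$ is standard normal under the law weighted by $N^2$. Together with $\mathbb E|N|^3=2\gamma$, this gives (4).

If $s>0$ and $s|n|$ exceeds the length of $I$, the support of $\eta_1$ is disconnected while that of $\eta_2$ is an interval. If $s=0$ and $I$ has positive length, $\eta_2$ is constant and $\eta_1$ is not. In both cases the two laws differ, which gives positivity. ∎

### C.3 Proof of Theorem 3

Let $\varepsilon=\sigma+\lambda\to0$. By compactness, and by the continuity and homogeneity of $W$, we may assume that $(\sigma,\lambda)/\varepsilon\to(s,l)$. We must show that $V/(\sigma^2\varepsilon)\to W(s,l)$.

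*Localization.* Using a partition of unity, write $\pi=\sum_{x_0\in\mathbb Z^m}\omega_{x_0}$. Each $\omega_{x_0}\ge0$ is continuous, supported in $B(x_0,m+1)$, and bounded by $Ce^{-c|x_0|}$. Fix $x_0$ and $z\in\mathbb R^m$, write $\omega=\omega_{x_0}$, and put
$$e_\varepsilon(x)=\sigma^{-2}\rho(x,y)^2,\qquad y=x-\sigma^2b(x)/2+\sigma z .$$
Let $x\in B(x_0,m+1)$ and $\varepsilon\le1$. The segment $[x,y]$ and the points $x-\lambda b(x)$ and $y-\lambda b(y)$ lie in $B(x,M\varepsilon)$, for some $M=\mathsf p(x_0,z)\ge1$. So (6) and (8) give $e_\varepsilon(x)\le\mathsf p(x_0,z)\operatorname{osc}(x,M\varepsilon)^2$.

Choose a smooth even function $k$ with $\mathbf 1_{B(0,5M)}\le k\le\mathbf 1_{B(0,6M)}$, and set
$$\Theta_\varepsilon(x)=\varepsilon^{1-m}\int k\big((x-w)/\varepsilon\big)\,\mu(\mathrm dw).$$
By Lemma 5, on $B(x_0,m+1)$,
$$e_\varepsilon\le\mathsf p(x_0,z)\,\Theta_\varepsilon^2,\qquad\Theta_\varepsilon\le\mathsf p(x_0,z). \tag{18}$$
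With the convention $0/0=0$, Fubini's theorem gives
$$\frac1\varepsilon\int\omega\,e_\varepsilon\,\mathrm dx=\iint k(t)\,\Big(\frac{\omega\,e_\varepsilon}{\Theta_\varepsilon}\Big)(w+\varepsilon t)\,\mathrm dt\,\mu(\mathrm dw). \tag{19}$$
By (18), the integrand is at most $\mathsf p(x_0,z)\|\omega\|_\infty$. It is supported in a fixed set of measure at most $\mathsf p(x_0,z)$. Dominated convergence therefore applies to (19). It also applies to the sum over $x_0$ and the Gaussian integral over $z$ that turn (19) into $V/(\sigma^2\varepsilon)$.

It remains to find the limit of the inner integral for $\mu$-almost every $w$. The limit is zero if $\omega(w)=0$, so assume $\omega(w)>0$. By (17), we may assume that $g$ is differentiable at $w$ or that $w\in\Sigma$. In both cases
$$\Theta_\varepsilon(w+\varepsilon t)=(\Delta k*g_\varepsilon)(t)\longrightarrow(k*\Delta g_w)(t).$$

*Points of differentiability.* Here $g_w$ is linear, so $\Theta_\varepsilon(w+\varepsilon t)\to0$. By (18), the integrand of (19) tends to zero.

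*Points of $\Sigma$.* Now $\Theta_\varepsilon(w+\varepsilon t)\to j\,\bar k(\nu\cdot t)$, where $\bar k(r)=\int_{\{\nu\cdot t=r\}}k\,\mathrm d\mathcal H$. This limit is positive wherever $k(t)>0$.

Let $t_\varepsilon\to t$ with $\nu\cdot t\ne0$. By (6), the bounded vectors $\beta_\varepsilon=b(w+\varepsilon t_\varepsilon)$ satisfy $\beta_\varepsilon\in\partial g_\varepsilon(t_\varepsilon-\lambda\beta_\varepsilon/\varepsilon)$. Every limit point $\beta$ therefore solves $\beta\in\partial g_w(t-l\beta)$. For $g_w(t)=p^-\!\cdot t+j(\nu\cdot t)_+$ this inclusion has exactly one solution, and we obtain
$$b(w+\varepsilon t_\varepsilon)\to p^-+j\nu\,F_{lI_w}(\nu\cdot t).$$
The same argument with $\lambda=0$ gives $u(w+\varepsilon t_\varepsilon)\to p^-+j\nu\,\mathbf 1\{\nu\cdot t>0\}$.

Insert these limits into (8), with $x=w+\varepsilon t$, $\zeta\to z$ and $(y-w)/\varepsilon\to t+sz$. The vector $p^-$ cancels, and the last term of (8) tends to zero. With $n=\nu\cdot z$, we get for almost every $t$
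$$e_\varepsilon(w+\varepsilon t)\to j^2n^2D_{s,lI_w}(\nu\cdot t,n)^2 .$$
By (18), this limit vanishes almost everywhere on the set where $\bar k(\nu\cdot t)=0$. Integrating first over the hyperplanes $\{\nu\cdot t=r\}$, we find that the inner integral in (19) tends to
$$\omega(w)\,j\,n^2\int_{\mathbb R}D_{s,lI_w}(r,n)^2\,\mathrm dr .$$

*Conclusion.* Sum over $x_0$ and integrate over $z$, noting that $\nu\cdot Z$ is standard normal. Lemma 6 and (17) give
$$\frac V{\sigma^2\varepsilon}\longrightarrow\int_\Sigma\pi\,j\,\Psi(s,lI_w)\,\mathrm d\mu=W(s,l).$$
If $\mathcal H(\Sigma)>0$, Lemma 6 shows that $W>0$ away from the origin. Then $W(\sigma,\lambda)\ge c(\sigma+\lambda)$, so $V\sim\sigma^2W(\sigma,\lambda)$. Cases (a)–(c) follow by substituting (2). ∎

## Appendix D. Proof of Theorem 4

**Part (a).** The function $t\mapsto\mathbb E|t+N|$ is even, and its second derivative is $2\Phi'(t)\le\gamma$. So it is at most $\gamma(1+t^2/2)$. The function $t\mapsto\mathbb E[N^2|t+N|]$ is even and convex, so it is at least $2\gamma$. For $U,U'$ uniform on $\kappa I_w$, $\mathbb E|U-U'|=\kappa j/3$. Inserting these three facts into (4) gives
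$$W(1,\kappa)\le\frac\gamma6M_2-\frac\kappa{12}M_3+\frac{\gamma\kappa^2}2M_4,$$
with equality at $\kappa=0$. The choice $\kappa=M_3/(12\gamma M_4)$ gives (5), and in particular $W_*<W(1,0)$. The function $W(1,\cdot)$ is continuous and at least $c(1+\kappa)$. So $\mathcal K$ is a non-empty compact subset of $(0,\infty)$.

Theorem 3 for small $\lambda$, together with Lemma 1 and compactness for the remaining $\lambda$, gives
$$V\ge c\sigma^2\big(\sigma+(\lambda\wedge1)\big)\qquad\text{for small }\sigma\text{ and all }\lambda\in[0,\infty].$$
Take any sequence $(\sigma_d,\lambda_d)$. Put $\ell_d=d^{1/3}\sigma_d$ and $\kappa_d=\lambda_d/\sigma_d$. Pass to a subsequence on which $\sigma_d$ converges in $[0,\infty]$ and $(\ell_d,\kappa_d)\to(\ell,\kappa)\in[0,\infty]^2$.

If $\sigma_d$ does not tend to zero, then $d^{2/3}J_d\to0$ by Lemma 3. Otherwise Lemma 3 gives
$$d^{2/3}J_d\le C\ell_d^2\exp\big\{-c\ell_d^3\big(1+(\kappa_d\wedge\sigma_d^{-1})\big)\big\}.$$
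This tends to zero unless $0<\ell<\infty$ and $\kappa<\infty$. In that remaining case $dV\to\ell^3W(1,\kappa)$, and Theorem 1 gives
$$d^{2/3}J_d\to2\ell^2\,\Phi\big(-\tfrac12\sqrt{\ell^3W(1,\kappa)}\big)\le h_{1/3}W(1,\kappa)^{-2/3}\le h_{1/3}W_*^{-2/3}.$$
Both inequalities are equalities exactly when the limiting acceptance rate is $a^*_{1/3}$ and $\kappa\in\mathcal K$. This can be achieved, so we obtain the limit of $d^{2/3}J_d^*$ and the necessity of the two conditions.

Conversely, suppose the two conditions hold. Theorem 1(a) gives $dV\to4t_{1/3}^2$, and Lemma 3 gives $\sigma_d\to0$. Theorem 3 then gives $V\sim\sigma_d^3W_*$. So $\ell_d$ converges to the optimal value, and $J_d/J_d^*\to1$.

**Part (b).** Here $W=0$, so $dV(\ell d^{-1/3},0)\to0$ for every $\ell$. By Theorem 1, $d^{2/3}J_d(\ell d^{-1/3},0)\to\ell^2$. Since $\ell$ is arbitrary, the claim follows.

**Part (c).** Suppose that $V\ge M\sigma^6$ for all $\lambda$ and all sufficiently small $\sigma$. Then Lemma 3 gives
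$$\limsup_{d\to\infty}d^{1/3}J_d^*\le C\sup_{\ell>0}\ell^2e^{-M\ell^6/20}\le CM^{-1/3},$$
with $C$ independent of $M$. By Lemma 2, the hypothesis holds for some $M>0$, and it holds for every $M$ if $D^3g\notin L^2(\pi)$. This proves the first two claims.

Under A2, Theorem 2 and Lemma 1 give $V\ge c\sigma^2(\sigma^2+(\lambda\wedge1))^2$ for small $\sigma$. Repeat the subsequence argument of part (a) with $\ell_d=d^{1/6}\sigma_d$ and $\kappa_d=\lambda_d/\sigma_d^2$. The non-zero limit points of $d^{1/3}J_d$ are exactly the values $2\ell^2\Phi(-\frac12\sqrt{\ell^6K(1,\kappa)})$ with $0<\ell<\infty$ and $0\le\kappa<\infty$. Their maximum is $h_{1/6}\{\min_{\kappa\ge0}K(1,\kappa)\}^{-1/3}$. ∎
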